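# EXACT MINIMAX QUANTILES OF INTEGRATED SQUARE ERROR FOR REGRESSION FUNCTIONS OF LOW SOBOLEV SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

The minimax quantiles of integrated square error in random design regression are determined asymptotically, with exact constants. The regressor has a continuous positive density on the $p$-dimensional torus, and the regression function lies in a given Sobolev ball of order $s<p/2$. The errors are restricted only by a continuous bound on their conditional variance. The failure probability $\delta$ is bounded away from one and satisfies $\log(1/\delta)=o(n)$. The quantile is the usual sum of squared bias and variance, evaluated at the larger of two window sizes. One is Pinsker's. The other is determined, through a Faber–Krahn constant, by the size of hole which the $X$-sample leaves with probability $\delta$. A single estimator comes within any prescribed factor $1+\eta$ of all these quantiles.

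*AMS 2020 subject classifications.* Primary 62G08, 62C20; secondary 60F10, 62G35.

*Key words and phrases.* Faber–Krahn inequality, integrated square error, large deviations, minimax quantile, Pinsker's constant, random design, regression.

**1. Introduction.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$, with $X$ of dimension $p$, and let $\hat\mu$ estimate $\mu(x)=E(Y\mid X=x)$. Hall (1984) proposed judging a regression estimator by the random variable

$$I(\hat\mu)=\int\{\hat\mu(x)-\mu(x)\}^2\,dx$$

instead of by its mean. For kernel estimators he proved a law of large numbers and central limit theorems. He also found that the normal limit is independent of the $X$-sample, so that the typical fluctuations of $I$ come from the responses.

Once $I$ itself is the criterion, two questions follow. What is the best distribution of $I$ that any estimator can guarantee? And is the $X$-sample still unimportant in the upper tail of that distribution?

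We answer both when $\mu$ ranges over a periodic Sobolev ball of order $s<p/2$ and radius $L$. For the second order smoothness studied by Hall this means $p\ge5$. Suppose that $X$ has a continuous positive density $f$, and that $\operatorname{var}(Y\mid X)\le\sigma^2(X)$ for a continuous positive function $\sigma$. For Pinsker's kernel $K$ and window size $h$, the classical expression for maximum squared bias plus variance is

$$R_n(h)=L^2h^{2s}+\frac{V}{nh^p},\qquad V=\int\frac{\sigma^2}{f}\cdot\int K^2. \tag{1.1}$$

Let $h_n^*$ minimise (1.1). We prove that the least bound on $I$ which can be guaranteed with probability $1-\delta$ is asymptotic to

$$R_n(h_{n\delta}),\qquad h_{n\delta}=\max\left[h_n^*,\ \left\{\frac{\log(1/\delta)}{n\,\Gamma\,\min f}\right\}^{1/p}\right], \tag{1.2}$$

provided $\delta$ is bounded away from one and $\log(1/\delta)=o(n)$. Here $\Gamma$ is the least volume of a region of $\mathbb R^p$ on which $(-\Delta)^s$ has first Dirichlet eigenvalue one. In this setting the following conclusions hold.

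(i) Confidence costs nothing, to first order, until $\log(1/\delta)$ reaches an explicit multiple of $n^{2s/(p+2s)}$. Beyond that point the quantile rises. In the white noise model, by contrast, Gaussian concentration keeps the quantile at Pinsker's value throughout the much longer range $\log(1/\delta)=o(n^{p/(p+2s)})$.

(ii) In the upper tail the two samples exchange the roles they have in Hall's theorem. The optimal failure probability agrees, in its exponent, with the probability of a hole in the $X$-sample. On an event which can be checked from the $X$'s alone, failure can be made exponentially rarer still.

(iii) The tails of the errors do not matter. Formula (1.2) holds for normal errors, and equally for the class of all errors obeying the variance bound.

(iv) The estimator need not be told $\delta$.

The upper bounds all come from one construction, described in Theorem 1. It must deal with the fact that the Sobolev ball is unbounded in the supremum norm, so that even noiseless observations can be gross outliers. It must also fill the holes and smooth the noise without spending the smoothness budget $L^2$ twice. Section 2 states the results and Section 3 proves them.

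Exact minimax theory for mean integrated square error begins with Pinsker (1980). It was carried over to regression by Nussbaum (1985) and by Efromovich and Pinsker (1996), where the factor $\int\sigma^2/f$ appears. Tsybakov (1997) treated general loss functions in white noise. Reiss (2008) proved asymptotic equivalence of multivariate regression and white noise in the complementary range $s>p/2$.

Dependence on $\delta$ has been studied, up to constant factors, by DeVore, Kerkyacharian, Picard and Temlyakov (2006) and by Ma, Verchand and Samworth (2024), whose term "minimax quantile" we use. El Hanchi, Maddison and Erdogdu (2024) obtained exact minimax quantiles for linear regression. Li and Neykov (2026) give minimax rates for nonparametric regression with heavy-tailed errors. Pointwise and uniform large deviations of kernel regression estimators are treated by Mokkadem, Pelletier and Thiam (2008). For rates of recovery of Sobolev functions from noiseless random samples, see Hinrichs et al. (2019) and Krieg, Novak and Sonnleitner (2022).

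The balance between the probability of an empty region and its principal eigenvalue is the mechanism behind Lifshitz tails in random media; see Donsker and Varadhan (1975) and Sznitman (1998). We borrow that idea, together with the device of describing holes on a coarse grid. We know of no earlier result in which it determines an exact minimax constant.

**2. Results.** Let $\mathbb T=\mathbb R^p/\mathbb Z^p$, and fix $L>0$ and a real number $s$ with $0<s<p/2$. Write $\|\cdot\|$ for the $L^2$ norm and $|H|$ for the Lebesgue measure of a set $H$. For $g$ on $\mathbb T$ with Fourier coefficients $g_k$, and $u$ on $\mathbb R^p$ with Fourier transform $\hat u(\omega)=\int u(z)e^{-i\omega\cdot z}dz$, put

$$\|g\|_s^2=\sum_{k\in\mathbb Z^p}(1+|2\pi k|^{2s})|g_k|^2,\qquad |u|_s^2=(2\pi)^{-p}\int|\omega|^{2s}|\hat u(\omega)|^2d\omega .$$

Let $\mathcal S=\{g:\|g\|_s\le L\}$.

Fix a density $f$ and a function $\sigma$, both continuous and strictly positive on $\mathbb T$, and set $f_0=\min f$. Let $\mathcal P$ consist of all laws of $(X,Y)$ for which $X$ has density $f$, $\mu\in\mathcal S$ and $\operatorname{var}(Y\mid X)\le\sigma^2(X)$. Let $\mathcal P_0$ be the subfamily in which $Y$ given $X$ is $N\{\mu(X),\sigma^2(X)\}$. Estimators may be randomised, and $s$, $L$, $f$ and $\sigma$ are regarded as given. Our constructions use $f$ and $\sigma$ only through their extreme values and the number $V$. These conditions are in force in all four theorems.

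The kernel in (1.1) is defined by $\hat K(\omega)=(1-|\omega|^s)_+$. If $c_p$ is the volume of the unit ball, then

$$\int K^2=\frac{2s^2c_p}{(2\pi)^p(p+s)(p+2s)},\qquad h_n^*=\left(\frac{pV}{2sL^2n}\right)^{1/(p+2s)} .$$

The Faber–Krahn constant is

$$\Gamma=\inf\big\{\,|\{u\ne0\}| : u\in L^2(\mathbb R^p),\ \|u\|=1,\ |u|_s\le1\big\}. \tag{2.1}$$

It is finite by dilation, and positive by Sobolev's inequality.

We begin with the basic upper bound.

**THEOREM 1.** *Let $0<\eta<1$ and $B>0$. There exists $\bar h>0$ such that the following holds for all large $n$ and all $h\in[h_n^*,\bar h]$. There are an estimator $\hat\mu_h$ and an event $A_h$, the latter determined by $X_1,\dots,X_n$, for which*

$$P(A_h^c)\le\exp\{-(1-\eta)\Gamma f_0nh^p\} \tag{2.2}$$

*and*

$$\sup_{P\in\mathcal P}P\{A_h;\ I(\hat\mu_h)>(1+\eta)R_n(h)\}\le\exp(-Bnh^p). \tag{2.3}$$

Since $B$ is arbitrary, the binding constraint is (2.2), which concerns only the design. The next theorem shows that its constant cannot be improved, even for normal errors.

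**THEOREM 2.** *Let $0<\eta<1$. There exists $\bar h>0$ such that for all large $n$, all $h\in[h_n^*,\bar h]$ and every estimator $\hat\mu$,*

$$\sup_{P\in\mathcal P_0}P\{I(\hat\mu)>(1-\eta)R_n(h)\}\ge\exp\{-(1+\eta)\Gamma f_0nh^p\}. \tag{2.4}$$

*When $h=h_n^*$ the right hand side may be replaced by $1-\eta$.*

The probability in (2.4) is lower semicontinuous in $\mu\in L^2$. The supremum is therefore unchanged if $\mu$ is required to be a trigonometric polynomial. The least favourable functions have a tall narrow peak and vary with $n$, so there is no conflict with Hall's theorems for fixed $\mu$.

Now let $\mathcal P'$ be any family with $\mathcal P_0\subseteq\mathcal P'\subseteq\mathcal P$, and define

$$\pi_n(r)=\inf_{\hat\mu}\sup_{P\in\mathcal P'}P\{I(\hat\mu)>r\},\qquad q_n(\delta)=\inf\{r:\pi_n(r)\le\delta\}.$$

Our main result evaluates $q_n$. Recall $h_{n\delta}$ from (1.2).

**THEOREM 3.** *If $\delta=\delta_n$ satisfies $\limsup\delta_n<1$ and $\log(1/\delta_n)=o(n)$, then*

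$$q_n(\delta)/R_n(h_{n\delta})\to1. \tag{2.5}$$

*Furthermore, for each $\eta>0$ there are $c_0>0$ and estimators $\hat\mu_n$ such that, for all large $n$,*

$$\sup_{P\in\mathcal P}P\{I(\hat\mu_n)>(1+\eta)R_n(h_{n\delta})\}\le\delta\quad\text{for every }\delta\in[e^{-c_0n},1). \tag{2.6}$$

The same information may be expressed as an error exponent at multiples of Pinsker's bound.

**THEOREM 4.** *If $0<x<1$ then $\pi_n\{xR_n(h_n^*)\}\to1$. If $x>1$ then*

$$-n^{-2s/(p+2s)}\log\pi_n\{xR_n(h_n^*)\}\to\Gamma f_0\left(\frac{pV}{2sL^2}\right)^{p/(p+2s)}z^p,$$

*where $z>1$ solves $pz^{2s}+2sz^{-p}=(p+2s)x$.*

As $x\downarrow1$ we have $z\downarrow1$. Thus the exponent jumps from zero to a positive value at Pinsker's bound.

When $s=1$ the classical Faber–Krahn inequality gives $\Gamma=c_pj^p$, where $j$ is the first positive zero of the Bessel function $J_{p/2-1}$. For example, $\Gamma=4\pi^4/3$ when $p=3$. When $s=2$, (2.1) is Rayleigh's problem for the clamped plate. The proofs do not require the extremal shape.

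Some restriction on $s$ is necessary. If $s>p/2$, the two-point bound for constant regression functions gives $q_n(\delta)\ge c\,n^{-1}\log(1/\delta)$ when $n^{p/(p+2s)}\ll\log(1/\delta)\ll n$, and this is of larger order than (1.2). We make no claim about $s=p/2$, or about $\log(1/\delta)$ of order $n$.

**3. Proofs.** Put $t=nh^p$. Limits are taken as $n\to\infty$ and $h\to0$ subject to $h\ge h_n^*$, and are uniform over $\mathcal P$. The letters $C$ and $c$ denote positive constants depending only on $p,s,L,f,\sigma$. Terms $O(\cdot)$ and $o(\cdot)$ may depend also on the tuning constants introduced below. Since $h\ge h_n^*$ and $p>2s$,

$$\log n=o(t),\qquad h^p=o(h^{2s}),\qquad V/t\le L^2h^{2s}\le R_n(h)\le2L^2h^{2s}. \tag{3.1}$$

Also $R_n$ increases on $[h_n^*,\infty)$, and $R_n(zh)\le z^{2s}R_n(h)$ for $z\ge1$. In each theorem it suffices to treat small $\eta$ and to obtain the conclusion with $C\eta$ in place of $\eta$.

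Let $S_h$ be the kernel smoother which multiplies $g_k$ by $\lambda_k=(1-|2\pi hk|^s)_+$. Both $S_h$ and $\mathrm{Id}-S_h$ are contractions, and

$$\|g-S_hg\|\le h^s\|g\|_s,\qquad h^p\sum\lambda_k^2\to\int K^2,\qquad h^p\sum\lambda_k(1-\lambda_k)\to\frac p{2s}\int K^2. \tag{3.2}$$

Sobolev's embedding into $L^{2p/(p-2s)}$ and Hölder's inequality give

$$\int_Ng^2\le C|N|^{2s/p}\|g\|_s^2\qquad\text{for measurable }N\subseteq\mathbb T. \tag{3.3}$$

**PROOF OF THEOREM 1.** Attach an independent uniform random number to each observation. The estimator will be defined for samples of any size, with $n$ as a parameter. We may therefore take the sample size to be Poisson with mean $n$, since conditioning it to equal $n$ multiplies probabilities by at most $en^{1/2}=e^{o(t)}$. Call an event *negligible* if its probability is at most $\exp\{-Bt+o(t)\}$. As $B$ is arbitrary, for (2.3) it is enough to show that the event there is negligible.

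The construction uses constants $\beta,M,\theta,D,\varepsilon$. They will be chosen in that order, each depending only on $\eta$, $B$, the model and its predecessors.

Divide $\mathbb T$ into cubes $Q$, called *cells*, of side $\ell=1/\lceil1/(\varepsilon h)\rceil$. Put $m=n\ell^p\sim\varepsilon^pt$. Observations in different cells are independent. Suppose each cell is declared bad on the basis of its own observations, with probability at most $e^{-am}$. Then for fixed $a,v>0$,

$$P(\text{the bad cells have total volume}>vh^p)\le\exp\{-avt+o(t)\}. \tag{3.4}$$

Indeed, $k=\lceil vh^p/\ell^p\rceil$ is bounded and there are at most $n$ cells, so the probability is at most $n^ke^{-akm}$.

Let $\phi$ be a vector whose entries form an orthonormal basis of the polynomials of degree less than $\lceil s\rceil$ on the unit cube. Let $\phi_Q$ be its image on $Q$, so that $\ell^{-p}\int_Q\phi_Q\phi_Q^T=\mathrm{Id}$ and $|\phi_Q|\le C$. Define

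$$a_Q(g)=\ell^{-p}\int_Qg\phi_Q,\qquad b_Q^2(g)=\ell^{-p}\int_Q\{g-a_Q(g)^T\phi_Q\}^2 .$$

Then

$$\ell^p\sum_Qb_Q^2(g)\le C\ell^{2s}\le C\varepsilon^{2s}h^{2s},\qquad g\in\mathcal S. \tag{3.5}$$

To see this, split $g$ at frequency $|2\pi k|=1/\ell$. The high frequency part has norm at most $L\ell^s$, and the Poincaré inequality of order $\lceil s\rceil$ applies to the other part on each cell.

Write $b_Q=b_Q(\mu)$, and let $a_Q^*$ minimise $\int_Q(\mu-a^T\phi_Q)^2f$. Since $f$ is bounded above and below,

$$|a_Q^*-a_Q(\mu)|^2+\ell^{-p}\int_Q(\mu-a_Q^{*T}\phi_Q)^2\le Cb_Q^2. \tag{3.6}$$

The rest of the proof has five steps. We locate the holes, construct a rough pilot, estimate efficiently in each cell, fill the holes and smooth, and finally bound the fluctuation of the error.

(i) *The holes.* Call $Q$ *covered* if, for every unit vector $u$, more than $2\beta m$ of the $X_i$ in $Q$ satisfy $|u^T\phi_Q(X_i)|\ge\beta$. Let $H$ be the union of the uncovered cells, and put

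$$A_h=\{|H|\le(1-\eta)\Gamma h^p\}.$$

A nonzero polynomial vanishes only on a null set. By compactness, if $\beta$ is small then $\{|u^T\phi|\ge2\beta\}$ occupies at least a proportion $1-\eta/4$ of the unit cube, for every unit vector $u$.

Take a finite set of unit vectors such that each unit vector $u$ satisfies $\sup|(u-u')^T\phi|\le\beta$ for some member $u'$. If $Q$ is uncovered, then for some $u'$ the set $\{|u'^T\phi_Q|\ge2\beta\}$ contains at most $2\beta m$ points. The number of points in that set is Poisson with mean at least $(1-\eta/4)f_0m$. By Chernoff's bound the chance that it is so small is at most

$$\exp\big[m\{2\beta\log(1/\beta)-(1-\beta)(1-\eta/4)f_0\}\big].$$

Fix $\beta$ so small that this is at most $e^{-(1-\eta/2)f_0m}$. For large $m$, a cell is then uncovered with probability at most $e^{-(1-\eta)f_0m}$. Now (3.4) gives

$$P(A_h^c)\le\exp\{-(1-\eta)^2\Gamma f_0t+o(t)\},$$

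which proves (2.2).

(ii) *The pilot.* Say that $g\in\mathcal S$ *fits* $Q$ if at most $\beta m$ of the observations in $Q$ satisfy

$$|Y_i-a_Q(g)^T\phi_Q(X_i)|\ge D\{1+b_Q(g)\}. \tag{3.7}$$

Call $g$ *admissible* if the cells it does not fit have total volume at most $\theta h^p$. The admissible functions form a relatively open subset of $\mathcal S$ in $L^2$. Let $\nu$ be the first admissible member of a fixed dense sequence in $\mathcal S$, and let $\nu=0$ if there is none.

For $g=\mu$, the number of observations satisfying (3.7) is Poisson, with mean at most $Cm/D^2$ by Chebyshev's inequality. So $\mu$ fails to fit $Q$ with probability at most $\{eC/(\beta D^2)\}^{\beta m}$. Choose $D\ge1$ to make this at most $e^{-Bm/\theta}$. By (3.4), outside a negligible event $\mu$ is admissible, and therefore so is $\nu$.

Suppose that $Q$ is covered and is fitted by both $\mu$ and $\nu$. Take $u$ parallel to $a_Q(\mu-\nu)$. Some observation in $Q$ has $|u^T\phi_Q(X_i)|\ge\beta$ and satisfies (3.7) for neither function. Hence

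$$|a_Q(\mu-\nu)|\le\beta^{-1}D\{2+b_Q+b_Q(\nu)\}.$$

The remaining covered cells have a union $N$ with $|N|\le2\theta h^p$. By (3.3),

$$\ell^p\sum_{Q\subseteq N}|a_Q(\mu-\nu)|^2\le\int_N(\mu-\nu)^2\le C\theta^{2s/p}h^{2s}.$$

Put $D_1=2D/\beta$ and $d_Q=(|a_Q(\nu)-a_Q^*|-D_1)_+$. Using (3.5) and (3.6) we conclude that, outside a negligible event,

$$\ell^p\sum_{Q\text{ covered}}d_Q^2\le C(\theta^{2s/p}+D_1^2\varepsilon^{2s})h^{2s}. \tag{3.8}$$

Note that $D_1$ does not depend on $\varepsilon$.

(iii) *Estimation within a cell.* We need the variance of least squares together with normal tails. Set

$$v_Q=\frac{\max_Q(\sigma^2f)}{(\min_Qf)^2}+Cb_Q^2,$$

with $C$ sufficiently large. By continuity and (3.5), $\ell^p\sum v_Q\to\int\sigma^2/f$.

**LEMMA 1.** *Given $\gamma>0$, there are constants $J,\tau>0$ and estimators $\hat a_Q$ with the following properties, for large $m$ and every cell with $b_Q\le1$. First, $P(|\hat a_Q-a_Q^*|>1)\le e^{-cm}$. Secondly,*

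$$m^{1/2}(\hat a_Q-a_Q^*)\,1(|\hat a_Q-a_Q^*|\le1)=\zeta_Q+\rho_Q,$$

*where $\hat a_Q$, $\zeta_Q$ and $\rho_Q$ are functions of the observations in $Q$, and*

$$E\zeta_Q=0,\qquad|\zeta_Q|\le6J,\qquad E\zeta_Q\zeta_Q^T\le v_Q\mathrm{Id},\qquad E\exp(\tau|\rho_Q|^2)\le1+\tau\gamma .$$

**PROOF.** We omit the subscript $Q$. Summing over the observations in the cell, let

$$G=m^{-1}\sum\phi(X_i)\phi(X_i)^T,\qquad Z=m^{-1/2}\sum\{Y_i-a^{*T}\phi(X_i)\}\phi(X_i),$$

and put $\bar G=EG\ge(\min_Qf)\mathrm{Id}$. The moment formulae for Poisson sums and (3.6) give

$$E\|G-\bar G\|^2\le C/m,\qquad EZ=0,\qquad\bar G^{-1}E(ZZ^T)\bar G^{-1}\le v_Q\mathrm{Id}\le C\,\mathrm{Id}. \tag{3.9}$$

When $G$ is invertible, the least squares estimator $a^{LS}$ satisfies $m^{1/2}(a^{LS}-a^*)=G^{-1}Z$.

We first construct an estimator with normal tails. We use medians of groups (Nemirovsky and Yudin, 1983), combined across confidence levels as in Devroye, Lerasle, Lugosi and Oliveira (2016).

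Let $m_0$ be a large constant. For each integer $1\le k\le m/m_0$, use the uniform numbers to split the observations into $k$ independent Poisson samples of equal intensity. Compute the least squares estimator from each, taking it to be zero if it is not unique. Apply (3.9), with $m/k$ for $m$, and Chebyshev's inequality. Each of these estimators is within $C(k/m)^{1/2}$ of $a^*$ with probability at least $1-e^{-4}$. The chance that half or more of them are not is at most $2^ke^{-2k}\le e^{-k}$.

Hence, for a constant $C_1$, the closed ball $\mathcal B_k$ of radius $C_1(k/m)^{1/2}$ about their coordinatewise median contains $a^*$ with probability at least $1-e^{-k}$. Find the least $k$ for which $\bigcap_{k\le j\le m/m_0}\mathcal B_j$ is nonempty, and let $\check a$ be the point of least norm in that intersection. If $a^*\in\mathcal B_j$ for all $j\ge k$, then $|\check a-a^*|\le2C_1(k/m)^{1/2}$. Therefore $U=m^{1/2}\min(|\check a-a^*|,1)$ satisfies

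$$P(U>x)\le Ce^{-cx^2},\qquad x\ge0. \tag{3.10}$$

Let $J\ge1$, and let $E_1$ be the event that $G$ is invertible and $m^{1/2}|a^{LS}-\check a|\le J$. Put $\hat a=a^{LS}$ on $E_1$ and $\hat a=\check a$ otherwise. Since $|\hat a-\check a|\le Jm^{-1/2}$, the first assertion follows from (3.10).

For the second, let

$$E_2=E_1\cap\{U\le J\}\cap\{\|G-\bar G\|\le m^{-1/4}\}.$$

By (3.9) and (3.10),

$$P(E_2^c)\le CJ^{-2}+o(1),\qquad P(E_1\setminus E_2)\le Ce^{-cJ^2}+o(1).$$

Write $\xi$ for the vector to be decomposed, and define

$$\zeta'=\bar G^{-1}Z\,1_{E_2},\qquad\zeta=\zeta'-E\zeta',\qquad\rho=\xi-\zeta .$$

On $E_2$ we have $|\xi|\le2J$ and $\zeta'=\bar G^{-1}G\xi=\xi+o(1)$. With (3.9), this gives the assertions about $\zeta$.

Off $E_2$ we have $|\xi|\le U+J1_{E_1\setminus E_2}$. Since $EZ=0$, the Cauchy–Schwarz inequality gives $|E\zeta'|^2\le CP(E_2^c)$. It also gives $E(U^21_{E_2^c})\le CP(E_2^c)^{1/2}$. Consequently $E|\rho|^2\le C/J+o(1)$, which is at most $\gamma/2$ for a suitable $J$.

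Finally, $|\rho|\le U+7J$. So (3.10) implies that for small $\tau$,

$$E\exp(\tau|\rho|^2)\le1+\tau\gamma/2+C_J\tau^2,$$

with $C_J$ independent of $m$ and $\tau$. Taking $\tau$ small enough proves the lemma. ∎

Apply the lemma with $\gamma=\varepsilon^{p+2s}$, and put $\zeta_Q=\rho_Q=0$ when $b_Q>1$. Let $\tilde a_Q$ be the point nearest to $\hat a_Q$ in the ball of radius $D_1+1$ about $a_Q(\nu)$. Define functions on $\mathbb T$ by

$$\tilde\mu=\tilde a_Q^T\phi_Q\quad\text{and}\quad\zeta=m^{-1/2}\zeta_Q^T\phi_Q\quad\text{on }Q,\qquad e=1_{H^c}(\tilde\mu-\mu-\zeta).$$

If $b_Q\le1$ and $|\hat a_Q-a_Q^*|\le1$, then $|\tilde a_Q-\hat a_Q|\le d_Q$, and so

$$|\tilde a_Q-a_Q^*-m^{-1/2}\zeta_Q|\le d_Q+m^{-1/2}|\rho_Q|.$$

In any other cell the left hand side is at most $d_Q+4D_1$. By (3.4), (3.5) and Lemma 1, these other cells have total volume at most $C\varepsilon^{2s}h^{2s}+O(h^p)$, outside a negligible event.

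By independence and Markov's inequality, $\sum|\rho_Q|^2\le\gamma\ell^{-p}+Bt/\tau$ with probability at least $1-e^{-Bt}$. In that case (3.1) gives

$$\ell^pm^{-1}\sum|\rho_Q|^2\le\gamma/m+O(h^p)\le C\varepsilon^{2s}h^{2s}+O(h^p).$$

Combining these bounds with (3.5), (3.6) and (3.8), we find that outside a negligible event

$$\|e\|^2\le C\{\theta^{2s/p}+D_1^2\varepsilon^{2s}+o(1)\}h^{2s}. \tag{3.11}$$

(iv) *Filling the holes.* The constant $\Gamma$ enters through the following inequality.

**LEMMA 2.** *There is a constant $M\ge\eta^{-2}$, depending only on $\eta$, $p$ and $s$, such that for all small $h$, all $H\subseteq\mathbb T$ with $|H|\le(1-\eta)\Gamma h^p$, and all $g$,*

$$\|g\|^2\le h^{2s}\|g\|_s^2+M\|1_{H^c}g\|^2 .$$

**PROOF.** Otherwise there are $h_j\to0$, $M_j\to\infty$, sets $H_j$ and functions $g_j$ with $\|g_j\|=1$ which violate the inequality.

Fix $\kappa>0$ with $(1+2\kappa)^{p/(2s)}(1-\eta)<1$. There is a constant $C_\kappa$ such that $|\omega+\omega'|^{2s}\le(1+\kappa)|\omega|^{2s}+C_\kappa|\omega'|^{2s}$. By dilation, choose a smooth compactly supported $\chi$ on $\mathbb R^p$ with $\|\chi\|=1$ and $C_\kappa|\chi|_s^2\le\kappa$. For $y\in\mathbb T$ put

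$$u_y(z)=\chi(z)g_j(y+h_jz),\qquad N_y=\{z\in\operatorname{supp}\chi:y+h_jz\in H_j\}.$$

For large $j$ we have $|N_y|\le(1-\eta)\Gamma$. Parseval's identity in $y$ shows that

$$\int_{\mathbb T}|\hat u_y(\omega)|^2dy=\sum_k|(g_j)_k|^2\,|\hat\chi(\omega-2\pi h_jk)|^2 .$$

Therefore $\int|u_y|_s^2dy\le(1+\kappa)h_j^{2s}\|g_j\|_s^2+\kappa$. By Fubini's theorem, $\int\|u_y\|^2dy=1$ and $\int\|1_{N_y^c}u_y\|^2dy=\|1_{H_j^c}g_j\|^2$. Hence for some $y$,

$$|u_y|_s^2+M_j\|1_{N_y^c}u_y\|^2<(1+2\kappa)\|u_y\|^2 .$$

For this $y$ write $u_j=u_y/\|u_y\|$ and $N_j=N_y$.

The $u_j$ have a common compact support. By Rellich's theorem a subsequence converges in $L^2$ to a function $u$ with $\|u\|=1$ and $|u|_s^2\le1+2\kappa$. Since $M_j\to\infty$, also $1_{N_j}u_j\to u$ in $L^2$, and almost everywhere along a further subsequence. Fatou's lemma gives $|\{u\ne0\}|\le(1-\eta)\Gamma$. Dilating $u$ by the factor $(1+2\kappa)^{1/(2s)}$ and renormalising now contradicts (2.1). ∎

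For the moment let $H$ be a *fixed* union of cells with $|H|\le(1-\eta)\Gamma h^p$. All estimates below are uniform in $H$. For $g\in L^2$ let $Fg$ be the function $u$ which minimises

$$M\|1_{H^c}(g-u)\|^2+h^{2s}\|u\|_s^2,$$

and define

$$Tg=1_HFg+1_{H^c}S_h(1_{H^c}g+1_HFg).$$

Thus $T$ fills the holes by a smoothing spline, and uses the kernel smooth only outside them. Both $F$ and $T$ are linear and depend on $g$ only through $1_{H^c}g$. The normal equations for $F$ are

$$h^{2s}\langle Fg,u\rangle_s=M\langle1_{H^c}(g-Fg),u\rangle\qquad\text{whenever }\|u\|_s<\infty. \tag{3.12}$$

Taking $u=Fg$ gives $h^{2s}\|Fg\|_s^2+M\|1_{H^c}Fg\|^2\le M\|g\|^2$. By Lemma 2,

$$\|Fg\|^2\le M\|g\|^2,\qquad h^{2s}\|Fg\|_s^2\le M\|g\|^2,\qquad\|T\|\le3M^{1/2}. \tag{3.13}$$

To bound the bias, put $r=\mu-F\mu$ and take $g=\mu$, $u=r$ in (3.12). With (3.2) and Lemma 2 this gives

$$\begin{aligned}L^2h^{2s}\ge h^{2s}\|\mu\|_s^2&=h^{2s}\|F\mu\|_s^2+h^{2s}\|r\|_s^2+2M\|1_{H^c}r\|^2\\&\ge\|(\mathrm{Id}-S_h)F\mu\|^2+\|r\|^2+M\|1_{H^c}r\|^2 .\end{aligned}$$

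So the smoothing error and the filling error share a single budget. Moreover

$$\mu-T\mu=\{1_Hr+1_{H^c}(\mathrm{Id}-S_h)F\mu\}+1_{H^c}(\mathrm{Id}-S_h)(1_{H^c}r),$$

and the two terms in braces have disjoint supports. Hence

$$\|\mu-T\mu\|\le(1+M^{-1/2})Lh^s\le(1+\eta)Lh^s. \tag{3.14}$$

We turn to the variance. By Lemma 1 and independence, for any $g\in L^2$,

$$E\langle\zeta,g\rangle^2\le n^{-1}\sum_{Q:\,b_Q\le1}v_Q\int_Qg^2\le Cn^{-1}\|g\|^2. \tag{3.15}$$

Applying the first inequality to sines and cosines, and using (3.2), we obtain $E\|S_h\zeta\|^2\le\{1+o(1)\}V/t$. Also

$$\|T\zeta\|\le\|S_h\zeta\|+\|1_H\zeta\|+2\|1_HF\zeta\|.$$

Since $H$ contains a bounded number of cells, $E\|1_H\zeta\|^2=O(1/n)=o(1/t)$.

For the last term, fix $\kappa\ge1$ and let $\Pi$ project onto the frequencies $|2\pi hk|\le\kappa$. By (3.13),

$$E\|(\mathrm{Id}-\Pi)F\zeta\|^2\le\kappa^{-2s}ME\|\zeta\|^2\le C\kappa^{-2s}M/m .$$

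The functional $g\mapsto\Pi Fg(x)$ has squared norm at most $CM(\kappa/h)^p$. So (3.15) gives

$$E\|1_H\Pi F\zeta\|^2\le CM|H|(\kappa/h)^p/n=O(1/n).$$

Since $\kappa$ is arbitrary, $E\|1_HF\zeta\|^2=o(1/t)$. Thus

$$E\|T\zeta\|^2\le\{1+o(1)\}V/t. \tag{3.16}$$

(v) *Fluctuation of the error.* With $H$ still fixed, let $W=\|T\mu-\mu+T\zeta\|$. As $E\zeta=0$, (3.14) and (3.16) give $EW\le\{1+\eta+o(1)\}R_n(h)^{1/2}$.

We use Theorem 6.7 of Boucheron, Lugosi and Massart (2013). It states that if $W$ is a function of independent variables, $W_Q$ is its infimum over the $Q$th variable, and $\sum(W-W_Q)^2\le v$, then $P(W>EW+x)\le e^{-x^2/(2v)}$.

Write $W=\langle g,T\mu-\mu+T\zeta\rangle$ with $\|g\|=1$. Replacing $\zeta_Q$ by another vector of length at most $6J$ lowers $W$ by at most $12Jn^{-1/2}\|1_QT^*g\|$. So we may take $v=144J^2\|T\|^2/n$. It follows that, with probability at least $1-e^{-Bt}$,

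$$W\le EW+O(h^{p/2})\le\{1+\eta+o(1)\}R_n(h)^{1/2}. \tag{3.17}$$

There are only $n^{O(1)}=e^{o(t)}$ possible sets $H$. Outside a negligible event, (3.17) therefore holds for all of them at once.

Now take $H$ from step (i), and define $\hat\mu_h=T\tilde\mu$. Then $\hat\mu_h=T\mu+T\zeta+Te$. On $A_h$ and outside a negligible event, (3.11), (3.13) and (3.17) yield

$$\|\hat\mu_h-\mu\|\le\big[1+\eta+CM^{1/2}(\theta^{s/p}+D_1\varepsilon^s)+o(1)\big]R_n(h)^{1/2}.$$

Choose $\theta$ so that $CM^{1/2}\theta^{s/p}\le\eta$. This fixes $D$ and $D_1$. Then choose $\varepsilon$ so that $CM^{1/2}D_1\varepsilon^s\le\eta$. This proves (2.3). ∎

**PROOF OF THEOREM 2.** We divide the smoothness budget between a Gaussian prior of Pinsker's type and a peak of random sign hidden in a hole. Put

$$L_1^2=\frac{pV}{2s\,t\,h^{2s}}=L^2(h_n^*/h)^{p+2s}\le L^2 .$$

(i) *The prior.* Choose a real trigonometric polynomial $w$ with

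$$(1-2\eta)\sigma f^{-1/2}\le w\le(1-\eta)\sigma f^{-1/2},$$

and define $\alpha<1$ by $\int w^2=\alpha\int\sigma^2/f$. Let $\mathcal E$ be the space of real trigonometric polynomials with frequencies $0<|2\pi hk|<1$. Let $\xi$ be a centred stationary Gaussian element of $\mathcal E$ with $E|\xi_k|^2=\tau_k=\lambda_k/\{n(1-\lambda_k)\}$. Then

$$E\|w\xi\|_s^2=\sum_k\tau_k\sum_j|w_j|^2\{1+|2\pi(k+j)|^{2s}\}.$$

Here $j$ ranges over a fixed finite set, and $|2\pi k|^{2s}\tau_k=\lambda_k(1-\lambda_k)/(nh^{2s})$. So (3.2) gives $E\|w\xi\|_s^2\sim\alpha L_1^2$. With respect to $\langle\cdot,\cdot\rangle_s$, the covariance operator of $w\xi$ has norm $O\{1/(nh^{2s})\}=o(1)$. Hence, for any nonrandom $g$ with $\|g\|_s$ bounded,

$$\|w\xi\|_s^2=\alpha L_1^2+o_p(1),\qquad\langle w\xi,g\rangle_s=o_p(1). \tag{3.18}$$

Take a near minimiser in (2.1), multiply it by a wide smooth cutoff, and dilate slightly. After normalisation this gives a compactly supported $u$ with $\|u\|=1$, $|u|_s\le1$ and $|\{u\ne0\}|\le(1+\eta)\Gamma$. Let $f(x_0)=f_0$, and define on $\mathbb T$

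$$g(x)=\{\alpha(L^2-L_1^2)\}^{1/2}h^{s-p/2}u\{(x-x_0)/h\}.$$

Then

$$\|g\|^2=\alpha(L^2-L_1^2)h^{2s},\qquad\|g\|_s^2\le\alpha(L^2-L_1^2)+o(1). \tag{3.19}$$

The second relation holds because the Riemann sums $h^p\sum|2\pi hk|^{2s}|\hat u(2\pi hk)|^2$ converge to $|u|_s^2$. To justify this, write $u=\chi u$ with $\chi$ smooth and compactly supported. Then $|\hat u|^2$ is at most a constant multiple of $|\hat u|^2*|\hat\chi|$. The supremum of $|\omega|^{2s}|\hat u(\omega)|^2$ over a unit ball is therefore an integrable function of the centre, and dominated convergence applies.

Let $\iota=\pm1$ be a fair sign independent of $\xi$, and put $\mu=w\xi+\iota g$. By (3.18) and (3.19), $P(\mu\in\mathcal S)\to1$. Generate the data from this $\mu$ with normal errors of variance $\sigma^2(X_i)$.

(ii) *The posterior, given a hole.* Let $\Omega$ be the event that $g(X_i)=0$ for all $i$. It is independent of $\mu$. By continuity of $f$,

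$$P(\Omega)\ge\exp[-\{1+\eta+o(1)\}\Gamma f_0t]. \tag{3.20}$$

We argue conditionally on $\Omega$. The data then carry no information about $\iota$, and the $X_i$ are independent with density at most $\{1+o(1)\}f$.

The information matrix $\mathcal J$ for $\xi$ is the quadratic form $v\mapsto\sum_i(w^2\sigma^{-2}v^2)(X_i)$ on $\mathcal E$. It is a sum of independent nonnegative matrices of norm at most $Ch^{-p}$, and $E\mathcal J\le(1-\eta)n\,\mathrm{Id}$ for small $h$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For such a sum of order $N$, with summands bounded by $a$ and mean bounded by $\bar\lambda$, the largest eigenvalue exceeds $(1+\eta)\bar\lambda$ with probability at most $N\exp\{-\eta^2\bar\lambda/(3a)\}$. Hence $\mathcal J\le n\,\mathrm{Id}$ except with probability $Ch^{-p}e^{-c\eta^2t}=o(1)$.

When $\mathcal J\le n\,\mathrm{Id}$, give the statistician the further observation of $(n\,\mathrm{Id}-\mathcal J)^{1/2}\xi$ plus an independent standard normal vector. The total information is then $n\,\mathrm{Id}$. The centred posterior law of $\xi$ is stationary Gaussian, with variances $(\tau_k^{-1}+n)^{-1}=\lambda_k/n$. For any estimator we may therefore write

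$$\mu-\hat\mu=Z+v,\qquad v=\iota g-\psi,$$

where $\psi$ is known to the statistician. Given all that is known, $\iota$ is a fair sign and $Z$ is an independent centred Gaussian function. The covariance operator of $Z$ has norm $O(1/n)$, and by (3.2),

$$E\|Z\|^2=n^{-1}\sum_{k\ne0}\lambda_k\int w^2\sim\alpha(V/t+L_1^2h^{2s}).$$

In particular $\|Z\|^2/E\|Z\|^2\to1$ in probability. By (3.19), $E\|Z\|^2+\|g\|^2\sim\alpha R_n(h)$.

The parallelogram law shows that $\|v\|\ge\|g\|$ for at least one of the two signs. Also

$$\|Z+v\|^2\ge\|Z\|^2+(1-\eta)\|v\|^2-\eta^{-1}\langle Z,v/\|v\|\rangle^2,$$

where the last term, taken as zero if $v=0$, is $O_p(1/n)=o_p\{R_n(h)\}$. Uniformly over estimators, it follows that

$$P\{I(\hat\mu)>(1-2\eta)\alpha R_n(h),\ \mu\in\mathcal S\mid\Omega\}\ge\tfrac12-o(1).$$

Since $\alpha\ge(1-2\eta)^2$, this and (3.20) prove (2.4). If $h=h_n^*$ then $g=0$, so $P(\Omega)=1$ and the factor $\tfrac12$ becomes $1$. ∎

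**PROOF OF THEOREM 3.** For (2.6) we use the method of Lepskii (1990). That method usually loses a constant factor. Here the loss is avoided because $B$ in (2.3) is arbitrary and $A_h$ is observable.

Choose an integer $j_0$ with $(1+\eta)^{2sj_0}\ge18$, and apply Theorem 1 with $B=\Gamma f_0(1+\eta)^{pj_0}$. Let $h_j=(1+\eta)^jh_n^*$, where indices range over the $O(\log n)$ values $j\ge0$ with $h_j\le\bar h$. Write $\hat\mu_{(j)}$ and $A_{(j)}$ for the corresponding estimators and events, and put $r_j^2=(1+\eta)R_n(h_j)$. The $r_j$ increase, and $3r_{j-j_0}\le r_j$ by (3.1).

Let $\hat\jmath$ be the least $j$ such that, for every $i\ge j$, the event $A_{(i)}$ occurs and $\|\hat\mu_{(j)}-\hat\mu_{(i)}\|\le2r_i$. Put $\hat\mu_n=\hat\mu_{(\hat\jmath)}$, or $\hat\mu_n=0$ if there is no such $j$.

Fix $j$, and consider the event on which

(a) $A_{(i)}$ occurs for every $i\ge j$; and

(b) $\|\hat\mu_{(i)}-\mu\|\le r_i$ for every $i\ge j-j_0$ such that $A_{(i)}$ occurs.

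By Theorem 1 and the choice of $B$, its complement has probability at most

$$O(\log n)\exp\{-(1-\eta)\Gamma f_0nh_j^p\}\le\exp\{-(1-2\eta)\Gamma f_0nh_j^p\}. \tag{3.21}$$

On this event $\hat\jmath\le j$, and $A_{(i)}$ occurs for all $i\ge\hat\jmath$. If $\hat\jmath\ge j-j_0$, then $\|\hat\mu_n-\mu\|\le r_{\hat\jmath}\le r_j$. Otherwise, comparison with $\hat\mu_{(j-j_0)}$ gives $\|\hat\mu_n-\mu\|\le3r_{j-j_0}\le r_j$.

Given $\delta\ge e^{-c_0n}$, take the least $j$ with $(1-2\eta)h_j^p\ge h_{n\delta}^p$. Such an index exists if $c_0$ is small and $n$ is large. Then (3.21) is at most $\delta$, while $r_j^2\le(1+C\eta)R_n(h_{n\delta})$. This proves (2.6), and with it the upper bound in (2.5).

For the lower bound, take $\eta<1-\limsup\delta_n$ and put

$$h=\max\{h_n^*,(1+2\eta)^{-1/p}h_{n\delta}\}.$$

If $h>h_n^*$, the right hand side of (2.4) equals $\delta^{(1+\eta)/(1+2\eta)}>\delta$. If $h=h_n^*$, it may be replaced by $1-\eta>\delta$. In either case, for large $n$,

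$$q_n(\delta)\ge(1-\eta)R_n(h)\ge(1-\eta)(1+2\eta)^{-2s/p}R_n(h_{n\delta}).$$

Letting $\eta\downarrow0$ completes the proof. ∎

**PROOF OF THEOREM 4.** The case $x<1$ follows from the last assertion of Theorem 2. For $x>1$, note that

$$R_n(yh_n^*)/R_n(h_n^*)=(py^{2s}+2sy^{-p})/(p+2s).$$

This is strictly increasing for $y\ge1$ and equals $x$ at $y=z$.

If $1<y<z$ and $\eta$ is small, Theorem 1 with $h=yh_n^*$ and $B=\Gamma f_0$ gives

$$\pi_n\{xR_n(h_n^*)\}\le2\exp\{-(1-\eta)\Gamma f_0n(yh_n^*)^p\}.$$

If $y>z$ and $\eta$ is small, Theorem 2 gives

$$\pi_n\{xR_n(h_n^*)\}\ge\exp\{-(1+\eta)\Gamma f_0n(yh_n^*)^p\}.$$

Take logarithms and substitute the value of $h_n^*$. Then let $n\to\infty$, $\eta\downarrow0$ and $y\to z$, in that order. ∎

## REFERENCES

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

DEVORE, R., KERKYACHARIAN, G., PICARD, D. and TEMLYAKOV, V. (2006). Approximation methods for supervised learning. *Found. Comput. Math.* **6** 3–58.

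DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

DONSKER, M. D. and VARADHAN, S. R. S. (1975). Asymptotics for the Wiener sausage. *Comm. Pure Appl. Math.* **28** 525–565.

EFROMOVICH, S. and PINSKER, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6** 925–942.

EL HANCHI, A., MADDISON, C. J. and ERDOGDU, M. A. (2024). Minimax linear regression under the quantile risk. *Proc. 37th Conference on Learning Theory.*

HALL, P. (1984). Integrated square error properties of kernel estimators of regression functions. *Ann. Statist.* **12** 241–260.

HINRICHS, A., KRIEG, D., NOVAK, E., PROCHNO, J. and ULLRICH, M. (2019). On the power of random information. arXiv:1903.00681.

KRIEG, D., NOVAK, E. and SONNLEITNER, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.* **91** 2715–2738.

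LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theor. Probab. Appl.* **35** 454–466.

LI, Y. and NEYKOV, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

MA, T., VERCHAND, K. A. and SAMWORTH, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

MOKKADEM, A., PELLETIER, M. and THIAM, B. (2008). Large and moderate deviations principles for kernel estimators of the multivariate regression. *Math. Methods Statist.* **17** 146–172.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

NUSSBAUM, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13** 984–997.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

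REISS, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

SZNITMAN, A.-S. (1998). *Brownian Motion, Obstacles and Random Media.* Springer, Berlin.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

TSYBAKOV, A. B. (1997). Asymptotically efficient signal estimation in $L_2$ under general loss functions. *Problems Inform. Transmission* **33** 78–88.
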